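# What Holds in Almost All Repairs? Two Dichotomies for Primary Keys and Acyclic Unary Foreign Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Under primary keys and foreign keys, an inconsistent database can have infinitely many symmetric-difference repairs, because a repair may insert tuples with arbitrary values. We ask what fraction of these repairs satisfy a query, in the limit as the domain grows. For acyclic sets of unary foreign keys, the limit exists and is determined by the repairs that invent the largest number of values.

We then prove two dichotomies, assuming also that every referenced relation has a non-key attribute. First, if the foreign keys avoid three simple patterns, the limit has a fully polynomial randomized approximation scheme for every union of conjunctive queries. Otherwise it has none for some one-atom query, unless RP = NP. Second, for self-join-free conjunctive queries and foreign keys about the query, we determine when "the limit equals 1" is first-order expressible. This boundary is incomparable with the one that Hannula and Wijsen found for truth in all repairs.

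**Keywords:** consistent query answering · primary key · foreign key · convergence law · approximate counting

## 1 Introduction

Consistent query answering (CQA) [3] evaluates a query on all *repairs* of a database, that is, on all consistent databases whose symmetric difference with it is ⊆-minimal. Hannula and Wijsen [10] studied CQA under primary keys and unary foreign keys. For self-join-free conjunctive queries and foreign keys about the query, they determined when truth in all repairs is first-order expressible.

When a query holds in only some repairs, it is customary to report the fraction in which it holds. With foreign keys this has no immediate meaning: as observed in [10], a single dangling reference can give infinitely many repairs. What, then, does a typical repair look like?

Consider relations ORDER(id; cust) and CUST(id; name), where the semicolon ends the primary key and cust references CUST. Let CUST be empty, and let ORDER be as follows.

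| id | cust |
|---|---|
| 1 | a |
| 1 | b |
| 2 | b |

Suppose that values come from a domain of size n. There are four kinds of repair.

| Orders kept | Customers inserted | Number of repairs |
|---|---|---|
| none | none | 1 |
| (1,a) | a | n |
| (1,b), (2,b) | b | n |
| (1,a), (2,b) | a, b | n² |

The fact ORDER(1,a) lies in a fraction n/(n+1) of the repairs. So almost all repairs resolve the conflict on order 1 in the same way, and the reason lies in order 2.

In general, let μₙ(q,db) be the fraction of repairs that satisfy a Boolean query q, among the repairs over an n-element domain containing the constants of db and q. Put

μ(q,db) = limₙ→∞ μₙ(q,db).

We study the computation of μ, as well as the following problem.

> **Problem** ALMOST(q,FK).
> **Input:** A database db.
> **Question:** Is μ(q,db) = 1, with repairs taken with respect to the primary keys and the foreign keys in FK?

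**Theorem 1.** *Let FK be an acyclic set of unary foreign keys. Then μ(q,db) exists and is rational for every generic Boolean query q. If moreover every referenced relation has a non-key attribute, then the following hold.*

1. *Either μ(q,·) has a fully polynomial randomized approximation scheme (FPRAS) for every union of conjunctive queries q, or it is NP-hard to approximate for some one-atom query. A syntactic test on FK tells which case applies.*
2. *For every self-join-free conjunctive query q that FK is about, it can be decided whether ALMOST(q,FK) is in FO.*

Item 1 allows self-joins and does not require the foreign keys to be about the query. We return to the restrictions on FK in Section 9, where a cyclic foreign key yields the limit 1 − 1/e.

Section 2 covers related work and Section 3 fixes notation. Section 4 describes typical repairs. Section 5 states the two dichotomies, and Sections 6–8 give the lemmas behind them. Their proofs are in the appendices.

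## 2 Related Work

Under primary keys alone, CQA for a self-join-free conjunctive query is in FO, L-complete, or coNP-complete [14, 15]. The closest work to ours is [10], from which we take the setting and the notion of obedience. Our traces are related to its pre-repairs.

Counting the repairs that satisfy a query has been studied for primary keys [5, 17] and for functional dependencies [7]. There, repairs are subsets of the database and hence finite in number. The operational approach [6] permits insertions, but takes its probabilities from a chosen repairing process. We know of no earlier study of the proportion of symmetric-difference repairs under foreign keys that satisfy a query.

Taking a limit over growing domains is the device of zero–one laws. Libkin [16] applied it to valuations of nulls, and obtained rational limits in the presence of constraints. Dalvi, Miklau, and Suciu [9] obtained asymptotic conditional probabilities by comparing leading terms. Our convergence proof uses the same idea. Here the leading term is the optimum of a combinatorial problem, and this is the source of both dichotomies.

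Our approximation scheme combines the permanent algorithm [11] with Lorentzian polynomials [4] and the down-up walk [2]. Sampling a degree sequence before sampling an object with those degrees is an idea used by Amanatidis and Kleer [1]. The counting step, Lemma 12, can also be obtained from the recent approximation schemes for common bases of two matroids [8, 18]. Our proof does not depend on them.

## 3 Preliminaries

The schema, the foreign keys, and the query are fixed, so all complexity is data complexity.

**Keys.** The primary key of a relation consists of its first positions. A *position* is a pair (R,i). The *key* of a fact A, written key(A), is its relation name together with its primary-key values. A *block* is a maximal set of facts of db with the same key. A *PK-repair* takes one fact from each block, and CERTAINTY(q) asks whether all PK-repairs satisfy q.

**Foreign keys.** A foreign key R[i] → S requires that each value at position (R,i) be the primary-key value of an S-fact. Here S has a one-position primary key. The foreign key is *strong* if (R,i) is a non-key position, and *weak* otherwise. We say that S is *referenced*. A relation that is not referenced is a *source*.

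We assume that R[i] → U belongs to FK whenever R[i] → S and S[1] → U do. This does not change the repairs. Let T(p) be the set of relations referenced from position p. For A = R(a₁,…,aₘ), let

ref(A) = {(S,aᵢ) : S ∈ T(R,i)}.

The operators key and ref extend to sets of facts. Our assumption gives:

> (C) If A references (S,a) and S[1] → U is in FK, then A references (U,a).

An instance r is *consistent* if its facts have distinct keys and ref(r) ⊆ key(r). It is a *repair* of db if it is consistent and no other consistent s satisfies r ∩ db ⊆ s ⊆ r ∪ db.

FK is *acyclic* if the relations can be ordered so that every foreign key goes from an *earlier* to a *later* relation. We fix such an order. FK is *admissible* if it is acyclic and every referenced relation has a non-key position.

**Queries.** A Boolean query is *generic* if it is invariant under the renamings of constants that fix some finite set, called its constants. Relational calculus and Datalog queries are generic.

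In a self-join-free conjunctive query q, we identify atoms with their relation names. FK is *about* q if it mentions only relations of q and, whenever R[i] → S is in FK, the term at (R,i) equals the term at (S,1). For acyclic FK about q, the characterization of obedience in [10, Theorem 7] unfolds into the following recursive definition, which is all we use.

> An atom is *obedient* if, for each of its non-key positions p, the term at p is a variable that occurs only at p and at the first positions of the atoms in T(p), and those atoms are obedient.

Other atoms are *disobedient*.

## 4 Typical Repairs

In the introductory example, we grouped repairs by the facts that they keep. We now do so in general, for acyclic FK.

For t ⊆ db with distinct keys, put

pres(t) = key(t) ∪ ref(t), inv(t) = ref(t) ∖ key(t).

These are the keys that must be *present*, and those that must be *invented*, if t is kept.

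**Definition 2 (Trace).** A *trace* is a set t ⊆ db with distinct keys such that every A ∈ db with ref(A) ⊆ pres(t) has key(A) ∈ key(t).

Let chase(t) be obtained from t by repeatedly inserting, for a referenced key that is absent, a fact with that key and fresh constants at all non-key positions. This process terminates by acyclicity. Its number of fresh constants is the *dimension* dim(t).

For a referenced relation S of arity m, define recursively

ω(S) = Σⱼ₌₂ᵐ (1 + ω(T(S,j))).

Here ω is additive on sets. We also give a key (S,a) the weight ω(S). Then

dim(t) = ω(inv(t)).

If FK is admissible, all weights are positive. A trace is *typical* if it has maximum dimension among the traces of db.

**Lemma 3.** *If t is a trace, then chase(t) is a repair and chase(t) ∩ db = t. If r is a repair, then t = r ∩ db is a trace, and r is obtained from chase(t) by substituting values for the fresh constants.*

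**Theorem 4 (Convergence).** *For acyclic FK and generic q, the limit μ(q,db) exists. It equals the fraction of typical traces t for which chase(t) satisfies q.*

**Example 5.** Take R[2] → S and S[2] → U, with U unary, and let db = {R(a;b), S(b;c)}, as in [10, Example 4]. The traces ∅ and db have dimension 0, while {R(a;b)} has dimension 1. Thus almost all repairs overwrite S(b;c) by an invented fact. These are the repairs whose minimality is described there as possibly counter-intuitive.

## 5 Main Theorems

**Definition 6.** FK has

- a *chain* if some referenced relation has an outgoing strong foreign key;
- a *fork* if some relation has strong foreign keys at two different positions;
- a *crossing* if there are non-key positions p, p′, p″ and relations S, U such that S is referenced from p and p′ but not from p″, while U is referenced from p′ and p″ but not from p.

**Theorem 7.** *Let FK be admissible.*

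1. *If FK has no chain, fork, or crossing, then for every Boolean union of conjunctive queries q, the function μ(q,·) has an FPRAS. Moreover, μ(q,db) > 0 can be decided in polynomial time.*
2. *Otherwise, there is a one-atom query q for which it is NP-hard to distinguish μ(q,db) = 0 from μ(q,db) ≥ 1/(|db|+1).*

In the second case, unless RP = NP, no randomized algorithm achieves relative error ε, or even absolute error ε, in time polynomial in |db| and 1/ε.

For the second dichotomy, let q° be q without its referenced obedient atoms.

**Definition 8 (Ownership).** A disobedient atom N *owns* an obedient atom O if some position of q° references O, and every position of q° that references O is a non-key position of N.

**Theorem 9.** *Let q be a self-join-free Boolean conjunctive query, and let FK be admissible and about q.*

1. *If some referenced disobedient atom has an outgoing strong foreign key, then ALMOST(q,FK) is coNP-hard.*
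2. *Otherwise, if some disobedient atom owns an obedient atom, then ALMOST(q,FK) is NL-hard.*
3. *Otherwise, ALMOST(q,FK) has the same "yes"-instances as CERTAINTY(q°).*

*Hence ALMOST(q,FK) is in FO if and only if the third case applies and the attack graph of q° is acyclic.*

The last sentence uses two facts. Our reductions are computable in uniform AC⁰, so the first two cases are outside FO. Also, CERTAINTY(q°) is in FO exactly when the attack graph of q° is acyclic [14]. All conditions are syntactic, so Theorems 4, 7, and 9 imply Theorem 1.

**Example 10.** The boundary of Theorem 9 is incomparable with that of [10]. Let 0 be a constant, and consider

- q₁ = {N(x;y), O(y;z), P(y)} with N[2] → O;
- q₂ = {N(x;0,y), O(y;z), P(y)} with N[3] → O and P[1] → O.

For q₁, the attack graph is acyclic and there is no block-interference, so truth in all repairs is in FO by [10]. But N owns O, so truth in almost all repairs is NL-hard.

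For q₂, the foreign key N[3] → O is block-interfering, so truth in all repairs is NL-hard by [10]. But no atom owns O and q₂° has an acyclic attack graph, so truth in almost all repairs is in FO.

## 6 Approximability

Without chains, keeping an additional fact never lowers the dimension.

**Lemma 11.** *If FK is admissible and has no chain, then the typical traces are the PK-repairs t that maximize ω(ref(t) ∖ key(db)).*

If forks and crossings are absent too, this is a flow problem, and its optima have a simple description. A *laminar system* consists of:

- a finite set partitioned into blocks;
- a family of subsets, any two of which are nested or disjoint (equal subsets are allowed and regarded as nested);
- for each subset F in the family, an interval I_F that is {0,1}, {1}, or {1,2,…}.

A *solution* t picks one element from each block so that |t ∩ F| ∈ I_F for all F.

**Lemma 12.** *Solvability of laminar systems is in P. Their solutions can be counted by an FPRAS and sampled almost uniformly in polynomial time.*

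**Lemma 13.** *Let FK be admissible, with no chain, fork, or crossing. From db one can compute in polynomial time a laminar system whose solutions are the typical traces.*

These lemmas give Theorem 7(1). Approximation is needed even for very simple queries.

**Proposition 14.** *If FK is admissible, has no chain, and contains a strong foreign key, then computing μ(q,·) exactly is #P-hard for a query consisting of one fact.*

## 7 Inapproximability

The next two lemmas give Theorem 7(2). Both reduce from 3-dimensional matching (3DM).

Forks and crossings let the objective of Lemma 11 express a three-way packing condition.

**Lemma 15.** *Theorem 7(2) holds if FK has no chain but has a fork or a crossing.*

Chains act differently. Inserting one key can force many blocks to be kept which would otherwise have been overwritten. This puts a price on insertions, and we use it to encode set cover.

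**Lemma 16.** *If FK is admissible and has a chain, then there is a fact B and a reduction from 3DM such that μ({B},db) = ν/(2ν+1), where ν is the number of perfect matchings.*

## 8 First-Order Rewritability

Let q and FK be as in Theorem 9. Invented facts can only serve referenced obedient atoms, which gives the following.

**Lemma 17.** *For every trace t, chase(t) satisfies q if and only if t satisfies q°.*

For the third case of Theorem 9, we move a typical trace toward a PK-repair that falsifies q°, one block at a time. After a change, the trace condition may need restoring. To *saturate* a set of facts, repeatedly add a fact that violates the condition in Definition 2.

**Lemma 18 (Exchange).** *Suppose that every referenced atom with an outgoing strong foreign key is obedient. Let t be a trace, and let A ∈ db be a fact of a source. Obtain s by adding A to t and removing any other fact with the same key. Suppose that pres(t) ⊆ pres(s).*

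*Then every saturation t′ of s satisfies inv(t) ⊆ inv(t′). The inclusion is strict if t misses the block of A. In particular, typical traces meet every block of every source.*

Ownership is the obstacle to this exchange. If N owns O, then a satisfying N-fact can be the only reference to an invented O-fact. Whether another fact of its block can compensate for losing that reference is a reachability question.

## 9 Discussion

We have described the typical repairs under acyclic unary foreign keys, and proved two dichotomies for admissible ones. The following questions remain open.

**Cycles.** We do not know whether the limit always exists for cyclic unary foreign keys. It need not be rational.

**Proposition 19.** *For E[2] → E, db = {E(a;b,b)} with a ≠ b, and q = {E(x;y,x)}, we have μ(q,db) = 1 − 1/e.*

*Proof.* A nonempty repair keeps the given fact and inserts a path of k facts starting at key b, where 1 ≤ k ≤ n−1. The last fact points to one of the k+1 present keys, and the third columns are arbitrary. There are

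(n−2)(n−3)⋯(n−k) · (k+1) · nᵏ

such repairs. Each of these numbers is at most 1/n times the next, so k = n−1 with probability 1 − O(1/n). In that case q fails with probability (1−1/n)ⁿ⁻¹. ∎

**Referenced relations without non-key positions.** Theorem 4 covers these, but our dichotomies do not. Inserting such a fact invents no value, so weights can be zero.

**Finer classifications.** Theorem 7 classifies sets of foreign keys, and particular queries may be approximable on its hard side. We also leave open the exact complexity in the first two cases of Theorem 9.

## A Helping Notions

If s ⊆ db is consistent, then every trace meets the block of every fact of s. This follows from Definition 2 by induction, starting at the latest relation.

Our reductions specify a set G of facts and a set M of keys that are to remain *missing*. An unspecified position holds a constant private to that block and position.

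To *pad* G, add one fact with new non-key constants for each key in ref(G) ∖ (key(G) ∪ M), and chase the references made by these new constants. The result is the database db.

In every use below, the added facts form singleton blocks and lie in a consistent subset of db. They therefore belong to every trace, and their keys contribute nothing to the dimension.

## B Proofs for Section 4

**Proof of Lemma 3.** Let t be a trace and r = chase(t). By (C), the keys of r that use only constants of db are exactly those in pres(t).

An inserted fact that belongs to db contains no fresh constant, so it is unary. By (C), its references are in pres(t), so its key is in key(t), a contradiction. Hence r ∩ db = t.

Let s be consistent with t ⊆ s ⊆ r ∪ db. Suppose that s ∖ r is nonempty, and choose A in it with the latest relation. Then A ∈ db, and its references are keys of r, so they lie in pres(t). Thus t contains a different fact with the key of A, contradicting the consistency of s.

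Therefore s ⊆ r. By induction along the chase, the foreign keys force every inserted fact into s. So s = r, and r is a repair.

Conversely, let r be any repair and t = r ∩ db. Then pres(t) ⊆ key(r). If A violated Definition 2, we could add A to r and remove the inserted fact with its key, if there is one. The result would be consistent and closer to db. Hence t is a trace.

Define a substitution h along the chase of t, starting with the identity on db. When the chase inserts S(a; z̄), the instance r contains a unique fact S(h(a); b̄). Put h(z̄) = b̄. The image of chase(t) is consistent, contains t, and is contained in r. By minimality it equals r. ∎

**Proof of Theorem 4.** Let C be the set of constants of db and q, and choose fresh constants outside C. Fix a trace t of dimension d.

By Lemma 3, at most nᵈ repairs over the domain have trace t. Every injective substitution of the fresh constants by values outside C gives such a repair. Distinct injective substitutions give distinct repairs, because the substitution can be recovered by following the chase.

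This accounts for nᵈ(1 − O(1/n)) repairs, all of which agree with chase(t) on q. There are finitely many traces, so summing over them proves the theorem. ∎

## C Proofs for Section 6

**Proof of Lemma 11.** Let t be a trace. Suppose that A ∈ db has its key in ref(t). Since there is no chain, all foreign keys of A's relation leave from its first position. By (C), ref(A) ⊆ ref(t), so key(A) ∈ key(t). Hence

inv(t) = ref(t) ∖ key(db).

Every PK-repair is a trace. If t misses a block, choose a fact A in a missed block of the latest relation. Some reference of A lies outside pres(t). By the choice of A, this reference is not in key(db). Any PK-repair containing t ∪ {A} therefore has larger dimension. ∎

**Proof of Lemma 12.** Solvability is a flow problem with lower and upper bounds. Assume that a solution exists, and let m be the number of blocks.

*Normalization.* Call a subset *bounded* if its interval is {0,1} or {1}. If an unbounded subset lies below a bounded one, change its interval to {1}. Then discard each unbounded subset that has another unbounded subset below it. Neither step changes the solutions.

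The remaining unbounded subsets U₁,…,Uₖ are disjoint. Let U₀ contain the other elements. Each bounded subset lies within one Uᵢ.

For d = (d₀,…,dₖ) with sum m, let N(d) count the choices t that obey the bounded constraints and satisfy |t ∩ Uᵢ| = dᵢ for all i.

*Fixed d.* Construct a bipartite multigraph. On the left are the blocks and a vertex F⁺ for each bounded F. On the right are a vertex F⁻ for each bounded F and dᵢ copies of each Uᵢ. The edges are as follows.

- For each element, join its block to F⁻, where F is the lowest bounded subset containing the element. If there is none, join its block to all copies of the Uᵢ containing it.
- Join F⁺ to H⁻, where H is the lowest bounded subset strictly above F. If there is none, join F⁺ to all copies of the Uᵢ containing F.
- Join F⁺ to F⁻ if I_F = {0,1}.

Matching F⁺ to F⁻ represents |t ∩ F| = 0. Otherwise exactly one chosen element enters F and is passed upward. Each choice counted by N(d) thus corresponds to exactly ∏ᵢ dᵢ! perfect matchings.

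By [11], perfect matchings of a bipartite multigraph have an FPRAS and an almost uniform sampler. So we can approximate N(d) and sample the choices that it counts.

*Sampling d.* We use the following facts from [4, Sections 2 and 3.1].

1. Linear forms with nonnegative coefficients are Lorentzian. Products, identification of variables, and polarization preserve this property.
2. A bivariate form is Lorentzian if its coefficients are nonnegative, ultra log-concave, and have no internal zeros.
3. A homogeneous linear operator Φ on polynomials of degree at most m in each variable preserves the Lorentzian property if its symbol Σ_α (∏ᵢ binom(m,αᵢ) uᵢ^(m−αᵢ)) Φ(x^α) is Lorentzian.
4. Lorentzian polynomials are strongly log-concave.

Consider the operator that keeps the monomials whose degree in x₁ lies in an interval I. Its symbol is

(Σ_{j∈I} binom(m,j) x₁ʲ u₁^(m−j)) · ∏_{i>1} (xᵢ+uᵢ)ᵐ.

By facts 1–3, this operator preserves the Lorentzian property.

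Start with the product, over all blocks, of the sum of one variable per element. Process the subsets bottom-up. At F, identify its variables and keep only the degrees in I_F. Finally identify the variables of U₀. The result is the Lorentzian polynomial

g(x) = Σ_{d : d₁,…,dₖ ≥ 1} N(d) x^d.

Its polarization defines a strongly log-concave distribution π on the m-subsets of {0,…,k} × [m]. A set with dᵢ elements in row i has weight N(d)/∏ᵢ binom(m,dᵢ), provided that d₁,…,dₖ ≥ 1, and weight zero otherwise.

The down-up walk removes a uniformly chosen element and then adds one with probability proportional to the resulting weight. By [2, Theorem 1.1], from a set B₀ in the support it comes within distance ε of π in m log(1/(επ(B₀))) steps. A solution provides such a B₀, and log(1/π(B₀)) is polynomially bounded.

Each step needs at most (k+1)m weights. Estimate each within relative error η, with failure probability η. This changes the law of a step by O((k+1)mη) in total variation, so an inverse-polynomial η suffices for the whole run.

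We can therefore sample d, and then a solution with these degrees. Prescribing an element amounts to deleting the others in its block, which gives another laminar system. The self-reduction of [12] turns the sampler into an FPRAS. ∎

**Proof of Lemma 13.** A key referenced through a weak foreign key is referenced by an entire block, and hence by every PK-repair. We may ignore such keys in the objective of Lemma 11.

For every other key (S,a) in ref(db) ∖ key(db), take the set of facts that reference it, with weight ω(S). Since there is no fork, sets for different values a are disjoint. Since there is no crossing, sets for the same value are nested or disjoint. We must maximize the total weight of the sets that t meets.

Build a network with a node for each block, a node for each set, and a root. Each block supplies one unit, and the root absorbs all units.

Each fact gives an uncapacitated arc of profit zero, from its block to the lowest set containing it, or to the root if there is none. Each set F has two arcs to its parent, which is the root if F is maximal. One has capacity 1 and profit equal to the weight w of F. The other is uncapacitated and has profit zero. The typical traces are exactly the sets of fact arcs used by integral flows of maximum profit.

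Compute optimal dual potentials. By complementary slackness, a flow is optimal exactly when arcs of negative reduced profit are empty and arcs of positive reduced profit are saturated.

For fact arcs, this forbids certain facts. The two arcs of F have reduced profits w−ρ and −ρ, for some ρ ≥ 0. They impose the following condition.

| Value of ρ | Allowed sizes of t ∩ F |
|---|---|
| ρ = 0 | 1, 2, … |
| 0 < ρ < w | 1 |
| ρ = w | 0, 1 |
| ρ > w | 0 |

Delete the forbidden facts, and delete the sets of the last kind together with their facts. What remains is the required system. ∎

**Proof of Theorem 7(1).** Fix one fact with fresh non-key constants for each key in ref(db) ∖ key(db). For s ⊆ db, let s* consist of s and the fixed facts that it references. Since there is no chain, chase(t) = t* for every PK-repair t, up to renaming fresh constants.

Let ℓ be the largest number of atoms in a disjunct of q. Then t* satisfies q exactly when s* does for some s ⊆ t with |s| ≤ ℓ.

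The satisfying typical traces thus form a union of polynomially many sets, each obtained by prescribing some s. By Lemmas 12 and 13, each set can be tested for emptiness, approximately counted, and almost uniformly sampled. Membership is easy to test.

The union algorithm of [13] approximates the size of the union. Divide by an estimate of the number of typical traces and apply Theorem 4. The emptiness tests decide whether μ is positive. ∎

**Proof of Proposition 14.** Let p be a position with a strong foreign key. Given a bipartite graph with a perfect matching, make a block for each left vertex, with one fact per neighbour, stored at p. Leave missing the keys in T(p) whose values are right vertices, and pad.

By Lemma 11, the typical traces correspond to the perfect matchings. After renaming constants, a fixed one-fact query gives the fraction of perfect matchings containing any chosen edge.

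Choose an edge of some perfect matching, obtain its fraction, delete its endpoints, and repeat. The product of these fractions is the reciprocal of the number of perfect matchings, which is #P-hard to compute. ∎

## D Proofs for Section 7

A 3DM instance consists of disjoint sets X, Y, Z of size m and a set E ⊆ X × Y × Z. We assume that each element occurs in some triple.

**Proof of Lemma 15.** In both constructions, some facts are *slack facts*. They are the only facts of their relation with the constant 0 at a designated position. The query is the atom with 0 at that position and distinct variables elsewhere. Its relation is a source, so it holds in chase(t) exactly when t contains a slack fact.

We establish two properties.

- If there is a perfect matching, no typical trace contains a slack fact.
- If there is none, every slack-free typical trace remains typical after some fact is replaced by the slack fact of its block.

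In the second situation, each resulting trace arises from at most |db| slack-free traces. Hence μ ≥ 1/(|db|+1), as required.

*Fork.* Let p and p′ be the two positions, with w = ω(T(p)) ≤ w′ = ω(T(p′)).

Make a block for each x ∈ X. For each (x,y,z) ∈ E, it contains a fact with y at p and z at p′. It also contains a slack fact with 0 at p and a new value zₓ at p′. Leave missing T(p) × Y and T(p′) × (Z ∪ {zₓ : x ∈ X}), and pad.

The dimension is at most m(w+w′). Equality holds exactly when the chosen facts form a perfect matching. This proves the first property.

If there is no perfect matching, a slack-free choice repeats some y or z. Removing a fact involved in the repetition loses at most w′. Adding its block's slack fact gains w′. This proves the second property.

*Crossing without a fork.* The positions p, p′, p″ belong to three different relations. Put J = T(p) ∩ T(p″), and let

- α = ω((T(p) ∩ T(p′)) ∖ J),
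- β = ω((T(p″) ∩ T(p′)) ∖ J),
- w′ = ω(T(p′) ∖ J).

Both α and β are positive. By symmetry, assume that α ≤ β.

A *p-block* is a block of p's relation whose facts differ only at p, and similarly for p′ and p″. Use the triples and 0 as values, and create:

- for each x ∈ X, a p-block offering the triples containing x;
- for each y ∈ Y, a p″-block offering the triples containing y;
- for each z ∈ Z lying in d triples, d−1 p′-blocks, each offering these triples and the slack value 0;
- one p-block offering only 0.

Leave missing all keys with a value in E ∪ {0} and a relation in (T(p) ∪ T(p′) ∪ T(p″)) ∖ J. Pad the instance. Since J is closed under first-position foreign keys, the padding references no missing key.

Within a block, all facts reference missing keys of the same total weight. The sum of these weights over the blocks bounds the dimension. It is attained exactly when no chosen p′-fact shares its value with another chosen fact.

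Such a choice has no slack fact, and its p′-facts leave exactly one triple unused for each z. The blocks for X must choose all these m triples, and so must the blocks for Y. Hence the triples form a perfect matching. Conversely, every perfect matching gives such a choice. This proves the first property.

If there is no perfect matching, a slack-free choice has a p′-fact that shares its value. Removing that fact loses at most w′−α. Adding its block's slack fact gains exactly w′−α. This proves the second property. ∎

**Proof of Lemma 16.** Let S be referenced and have a strong foreign key at position p. Let R be the latest relation that references S, say by R[i] → S. Put

γ = ω(T(p)), δ = ω(S) − γ, L = γ+1, K = Lδ+2.

Then γ, δ ≥ 1, Lδ > γ, and Kγ − Lδ > γ.

*A set cover instance.* Let W = X ∪ Y ∪ Z ∪ {∗}. The available sets are the triples and {∗}, each of cost 1, and W itself, of cost m+1.

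Every cover costs at least m+1. The covers of that cost are {W} and the perfect matchings together with {∗}. There are ν+1 of them, and each partitions W.

*The database.* A set e has *shared values* u(v,k,e), for v ∈ e and k ∈ [K]. It also has *private values* u(e,l), for l ∈ [L·cost(e)]. Create the following S-blocks, with the offered values at p.

- An *element block* for each (v,k) offers u(v,k,e) for all e containing v.
- A *set block* for each (e,l) offers u(e,l) and all shared values of e. It is referenced at position i by its own R-fact, which forms a singleton block.
- A *test block* contains a fact A with a new value at p, and a fact B with u(∗,1,{∗}) at p.

Leave missing all keys in T(p) with a shared or private value, and pad. Padding facts belong to relations later than R, so none references S. Constants can be named so that B is a fixed fact.

For every trace t, the dimension is γ times the number of shared or private values used, plus γ+δ for each missed set block whose R-fact is in t.

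Call e *active* if t uses one of its shared values. By Definition 2, t then meets every set block of e. Let o be the total cost of the active sets, and let x be the number of elements that they leave uncovered. Put

D = (γ+δ) · (number of set blocks) + γK|W|.

A block met by t contributes at most γ, and the element blocks of uncovered elements are missed. Therefore

dim(t) ≤ D − Lδo − Kγx + γ. (1)

*Traces from minimum covers.* Given a cover of cost m+1, keep the padding, all R-facts, and A. In each element block, keep the value of the covering set. In the set blocks of the cover, keep the private values, and miss all other set blocks. This is a trace of dimension

D* = D − Lδ(m+1).

If {∗} is in the cover, replacing A by B gives another trace of dimension D*.

*There are no other typical traces.* Each uncovered element can be covered at cost 1, so o+x ≥ m+1. By (1),

dim(t) − D* ≤ γ − Lδ(o+x−m−1) − (Kγ−Lδ)x.

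A typical trace therefore has x = 0 and o = m+1, so its active sets partition W. At most K|W| shared values can then be used, which gives dim(t) ≤ D*.

Equality forces all shared and private values of the active sets to be used. It also forces all other set blocks to be missed and their R-facts to be kept. Definition 2 then forces the element blocks, the test block, and the remaining R-facts to be met. Hence t is one of the traces constructed above.

There are thus 2ν+1 typical traces, and ν of them contain B. ∎

## E Proofs for Section 8 and Theorem 9

Call a fact *plain* in a consistent instance if, for each of its non-key positions p, the value a at p has the following properties:

- it is not a constant of q;
- it occurs only at position p and at first positions of relations in T(p);
- the facts with keys in T(p) × {a} are plain.

This definition mirrors that of obedience. By induction from the latest relation:

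> (P) A valuation embedding q in the instance maps no disobedient atom to a plain fact.

Facts inserted by the chase or by padding are plain.

**Proof of Lemma 17.** Inserted facts are plain and belong to referenced relations. By (P), every embedding of q in chase(t) maps q° into t.

Conversely, extend an embedding of q° to the omitted atoms, from earlier to later. The key term of an omitted atom occurs in an earlier atom that references it. So it already has a value, and chase(t) contains a fact with that key.

The omitted atom's non-key terms are distinct variables. By obedience, their other occurrences are in later omitted atoms, so they have no values yet. We can therefore map the atom to this fact. ∎

**Proof of Lemma 18.** Let 𝒟 be the union of T(p) over the non-key positions p of referenced relations. By its definition and (C), every foreign key leaving a relation in 𝒟 ends in 𝒟.

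No source references a relation in 𝒟. Indeed, by the hypothesis and obedience, the key term of such a relation occurs only in referenced atoms.

We first show that pres(t′) contains no 𝒟-key outside pres(t). Adding A introduces none. A saturation step introduces only the key of the added fact. If that fact were the first one added in a relation of 𝒟, its references would all lie in pres(t). Its key would then already be in key(t), a contradiction.

Now let κ ∉ key(t) be a key of a referenced relation, and suppose that its first-position references lie in pres(t). Every fact of db with key κ has a reference outside pres(t), since t is a trace. This reference is strong, so it is a 𝒟-key and never becomes present. Hence κ ∉ key(t′).

By (C), this applies to every κ ∈ inv(t). These keys are in pres(s) ⊆ pres(t′), so inv(t) ⊆ inv(t′).

If t misses the block of A, then ref(A) ∖ pres(t) is nonempty. Choose κ in it with the latest relation. By (C), the preceding argument applies to κ as well. Thus κ ∈ inv(t′) ∖ inv(t). Weights are positive, so t is not typical. ∎

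**Proof of Theorem 9(1).** Use the construction of Lemma 16, taking for S a referenced disobedient atom with a strong foreign key.

Let θ map the variables of q injectively to new constants, and add θ(q) to the gadget. Take A = θ(S), and give B the same key. The non-key positions of B other than p hold private constants.

Since FK is about q, the set θ(q) is consistent. Every trace meets all its blocks, and its references contribute no dimension. The analysis of typical traces is therefore unchanged.

If a typical trace contains A, it contains θ(q). If it contains B, every S-fact of its chase is plain, so q is false by (P). Thus μ(q,db) = 1 exactly when ν = 0. ∎

For the remaining two cases, every referenced atom with a strong foreign key is obedient. We use the following observation.

> (E) Let R be the earliest relation that references S, through position p. Then R is a source, or R is a referenced obedient atom and p is a non-key position.

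Indeed, if R were referenced and p were its first position, then by (C) an earlier relation would reference S.

**Proof of Theorem 9(2).** Let O be the earliest atom owned by N. Since N is disobedient and has a strong foreign key, it is a source. Fix a position p of N that references O, and let y be the term at p.

There is no foreign key U[1] → O. To see this, suppose that there is one. Ownership implies U ∉ q°, so U is referenced and obedient. By (C), every position of q° referencing U is a non-key position of N.

There is at least one such position, by (E). The alternative in (E) would put y at a non-key position of a referenced obedient atom, although y also occurs in N. Hence N owns U, contradicting the choice of O.

Take a directed graph with vertex set V and distinct vertices v₀ and v₁. Let θ be injective with new values. The gadget contains:

- θ(q°), including A = θ(N);
- a fact B with the key of A, with v₀ at p and private constants at the other non-key positions;
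- for each v ≠ v₁, an N-block offering at p the vertex v and all its out-neighbours.

Leave missing {O} × (V ∪ {θ(y)}), and pad. By ownership and the preceding argument, θ(q° ∖ {N}) and the padding form a consistent instance. Every trace contains it.

By Lemma 18, typical traces meet all |V| N-blocks. Their dimension is ω(O) times the number of distinct values chosen at p. Choosing A, and choosing v in the block of each v, makes all these values distinct. So the typical traces are exactly the choices with distinct values.

Such a choice can contain B if and only if v₀ reaches v₁. Given a simple path, shift the choices along it. Conversely, if B takes v₀, then the block of v₀ must take an out-neighbour, whose block must do the same, and so on. Values cannot repeat, so this sequence ends at v₁.

If A is chosen, then q holds by Lemma 17. If B is chosen, all N-facts in the chase are plain, so q fails. Thus μ(q,db) = 1 exactly when v₀ does not reach v₁. This is NL-hard, since NL is closed under complement. ∎

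**Proof of Theorem 9(3).** *Suppose that every PK-repair satisfies q°.* Let t be typical. Extend it to a PK-repair r, and choose θ with θ(q°) ⊆ r. By Lemma 18, the source facts of θ(q°) belong to t.

Any other atom S of q° is referenced and disobedient, so it has no strong foreign key. By (E), some source R references S, since the alternative would make S obedient. By (C), the fact θ(R) references both key(θ(S)) and all of ref(θ(S)). Hence t meets the block of θ(S), and θ(S) ∈ t because t ⊆ r.

Thus t satisfies q°. By Lemma 17 and Theorem 4, μ(q,db) = 1.

*Suppose that a PK-repair r falsifies q°.* Choose a typical trace t that maximizes |t ∩ r|. Assume for contradiction that θ(q°) ⊆ t.

The obedient atoms of q° are sources whose non-key terms are variables occurring only once in q°. If θ mapped all disobedient atoms into r, we could change these variables to obtain an embedding of q° in r. So some disobedient F has θ(F) ∉ r.

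Let A ∈ r have the key of θ(F), and obtain s from t by replacing θ(F) with A.

If F is referenced, it has no strong foreign key. Then s has the same keys and references as t. It is a typical trace that agrees more with r, a contradiction.

Otherwise F is a source. We claim that pres(t) ⊆ pres(s). Let (O,a) be referenced by θ(F) but not by A.

- If O ∈ q°, then (O,a) is the key of θ(O), which belongs to s.
- If O ∉ q°, then O is obedient and F does not own it. So O is referenced from another atom of q°, or from a key position of F. Since FK is about q, that position has value a under θ. Hence (O,a) ∈ ref(s).

This proves the claim. By Lemma 18, saturating s gives a typical trace. It agrees more with r than t does, again a contradiction.

Therefore t falsifies q°. By Lemma 17 and Theorem 4, μ(q,db) < 1. ∎
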